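\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RM}[2]{\left\{\genfrac{}{}{0pt}{}{#1}{#2}\right\}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A short proof of Dumer's hard-decision bounds\\ for recursive decoding of Reed-Muller codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Dumer's theorem on recursive decoding of Reed-Muller
codes of order $r$, length $n=2^m$ and distance $d=2^{m-r}$. As $m\to\infty$,
the decoder, set to crossover probability $t/n$, corrects all but a vanishing
fraction of the error patterns of weight $t$ in $O(n\log n)$ operations. This
holds for $t\le n(1-(cm/d)^{1/2^r})/2$ if $r\ge1$ and $c>\ln 2$ are fixed, and
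for $t\le d(\ln d-\ln 2m)/2$ if the code rate tends to some $R\in(0,1)$. The
proof rests on one observation: each end node of the recursion makes an optimal
decision, and so it does at least as well as a count of independent votes. No
moments are tracked through the recursion, and no decoding paths are compared.
\end{abstract}

\section{Introduction}

The Reed-Muller (RM) code $\RM{m}{r}$ consists of the value tables of the
Boolean polynomials in $m$ variables of degree at most $r$ \cite{mac}. Its
length, dimension and distance are
\[
n=2^m,\qquad k=\sum_{i\le r}\binom mi,\qquad d=2^{m-r}.
\]
We write the bits $0,1$ as the signs $+1,-1$ and multiply vectors
componentwise. A linear code is then a group with identity $\bb1=(1,\dots,1)$.
In this notation, the Plotkin construction says that the words of $\RM mr$ are
\[
(\bb u,\bb{uv}),\qquad \bb u\in\RM{m-1}{r},\quad \bb v\in\RM{m-1}{r-1}.
\]

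Let $1\le r\le m-1$. Repeated splitting gives a binary tree with root $(m,r)$.
From a node $(j,s)$ with $2\le s\le j-2$, a \emph{left step} leads to
$(j-1,s-1)$ and a \emph{right step} leads to $(j-1,s)$. Different paths are
regarded as leading to different nodes. A node $(j,s)$ carries the code
$\RM js$ of length $N=2^j$. There are two kinds of \emph{end nodes}.
\begin{itemize}
\item A \emph{biorthogonal node} $(j,1)$ has $2N$ codewords. Apart from
$\pm\bb1$, each of them has exactly $N/2$ entries $-1$.
\item A \emph{parity node} $(j,j-1)$, $j\ge3$, carries the single parity check
code.
\end{itemize}
The lengths of the end nodes add up to $n$.

\section{Background}

\emph{Majority decoding} \cite{ree} estimates an information bit by the votes
of disjoint parity checks. At a fixed code rate it corrects most error patterns
of weight up to about $(d\ln d)/4$ \cite{kri}.

The \emph{recursive decoder} of Dumer \cite{dum99} passes posterior
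probabilities down the above tree and applies maximum likelihood (ML) decoding
at the end nodes. The main result of \cite{dum99}, its Theorem~4, raises the
correctable weight to about $(d\ln d)/2$ at a fixed rate. For fixed order it
gives the weight $n(1-(cm/d)^{1/2^r})/2$ with any $c>\ln2$. The theorem is
stated there without proof. The fixed-order bound is proved in \cite{dum04} for
a \emph{simplified recalculation rule} and $c>\ln4$. That proof follows
variances along all paths, finds the weakest paths, and combines a Gaussian
approximation with Chebyshev's inequality. General orders, including the
fixed-rate case, are treated in \cite{dum06,ds06}, and error exponents in
\cite{bur}.

The \emph{exact recalculations} correspond to the synthetic channels of polar
coding \cite{ari}. These channels are partially ordered \cite{bar,sch}, and
Dumer \cite[Lemma~3]{dum17} orders the moments of their likelihood ratios in
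the same way. Synthetic channels and a union bound at the biorthogonal nodes
are also used in \cite{fat} to analyze projection-aggregation decoding.

Our goal is to prove both parts of Theorem~4 of \cite{dum99}, for the original
decoder and the original constant $\ln 2$. The closest earlier idea is the
partial order. Lemma~\ref{votes} below amounts to one extreme case of it, which
we obtain directly by carrying Reed's votes along the recursion. The threshold
argument in Lemma~\ref{node} is the classical one for orthogonal signals (see
\cite[Ch.~8]{gal}).

The error analysis uses two standard facts. First, by Hoeffding's inequality
\cite{hoe}, a sum $S$ of $q$ independent random signs satisfies
\begin{equation}\label{hoef}
\Pr\{S-ES\ge\lambda\}\le e^{-\lambda^2/(2q)},\qquad \lambda\ge0,
\end{equation}
and so does $-S$. Second, let $b(q)$ be the largest point probability of the
binomial distribution with $q$ trials and success probability $p\le1/2$. By
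Stirling's formula, there are absolute constants $C_1,C_2>0$ such that
\begin{equation}\label{stir}
C_1\le b(q)\sqrt{1+qp}\le C_2 .
\end{equation}

\section{Decoding}

A codeword $\bb z$ is received as $\bb y=\bb{ze}$. The weight of the error
pattern $\bb e\in\{\pm1\}^n$ is the number of its entries $-1$. We write $P_t$
for the uniform distribution on the patterns of weight $t$. We write $P$ for
the distribution of $\bb e$ on the binary symmetric channel BSC$(p)$, where
$0<p<1/2$. Under $P$, the symbols $e_i$ are independent with mean
\[
h=1-2p.
\]

\subsection{The recursive algorithm}

The decoder $\Psi$ of \cite{dum99} has the channel parameter $p$ and starts at
the root with the log-likelihoods $\bb g=\bb y\ln((1-p)/p)$. At a node with
input $\bb g=(\bb g',\bb g'')$ it acts as follows.

\medskip\noindent\textbf{1.} At an end node, return a codeword $\bb a$ that
maximizes the inner product $\ip{\bb a}{\bb g}$. Ties are broken arbitrarily.

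\medskip\noindent\textbf{2.} At any other node, obtain $\hat{\bb v}$ from the
left child with the input $\bb g^v$ given by\footnote{The quantity
$\tanh(g/2)$ is the \emph{spread} of \cite{dum99}, that is, the difference of
the two posterior probabilities. It is abbreviated there as $\tanh(g)$.}
\begin{equation}\label{left}
\tanh(g^v_i/2)=\tanh(g'_i/2)\tanh(g''_i/2).
\end{equation}

\noindent\textbf{3.} Obtain $\hat{\bb u}$ from the right child with the input
\begin{equation}\label{right}
\bb g^u=\bb g'+\hat{\bb v}\bb g'',
\end{equation}
and return $(\hat{\bb u},\hat{\bb u}\hat{\bb v})$.

\medskip
Steps 2 and 3 take $O(n)$ real operations on each level of the tree. Step 1
takes $O(N\log N)$ operations at a biorthogonal node, by the fast Hadamard
transform \cite{mac}. At a parity node it takes $O(N)$ operations: take the
signs of $\bb g$, and flip the least reliable one if their product is $-1$. So
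the total complexity is $O(n\log n)$.

\emph{From now on, $\bb g$ denotes the vector that a node obtains if we start
from $\bb y=\bb e$ and always put $\hat{\bb v}=\bb1$ in (\ref{right}).} By
induction, its entries $g_1,\dots,g_N$ are the values of one function on $N$
disjoint groups of $n/N$ error symbols. In particular, they are independent and
identically distributed (i.i.d.) under $P$. We say that a linear code $A$ on a
set $I$ of positions of the node \emph{fails} if
\begin{equation}\label{fail}
\sum_{i\in I}a_ig_i\ \ge\ \sum_{i\in I}g_i
\qquad\text{for some }\bb a\in A,\ \bb a\ne\bb1 .
\end{equation}
An end node fails if its own code fails on the full set of $N$ positions.

\begin{lemma}[end nodes]\label{ends}
If no end node fails, then $\Psi$ corrects $\bb e$, whichever codeword is sent.
\end{lemma}

\begin{proof}
We show by induction from the end nodes that each node returns $\bb z$ on the
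input $\bb{zg}$, for every word $\bb z$ of its code. At an end node,
$\ip{\bb a}{\bb{zg}}=\ip{\bb{az}}{\bb g}$ has its only maximum at
$\bb a=\bb z$. At another node, let $\bb z=(\bb u,\bb{uv})$. Since $\tanh$ is
odd, the left child receives $\bb v\bb g^v$ and returns $\bb v$. Then the right
child receives $\bb u(\bb g'+\bb g'')$ and returns $\bb u$.
\end{proof}

\subsection{Replacing the probabilities by votes}

For a node reached by $\alpha$ left steps and $\beta$ right steps, taken in any
order, put
\[
L=2^{\beta},\qquad \eps=h^{2^{\alpha}}.
\]

\begin{lemma}[votes]\label{votes}
For each node there is a channel $W$ with input $z=\pm1$ such that, given
either input,
\begin{itemize}
\item[(a)] the log-likelihood ratio of the output, multiplied by $z$, is
distributed as $g_i$ is under $P$;
\item[(b)] certain $L$ functions of the output, called votes, are independent
signs with mean $\eps z$.
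\end{itemize}
\end{lemma}

\begin{proof}
At the root take BSC$(p)$, whose output is the only vote. Now let $W$ serve a
given node.

For the right child, send $z$ through $W$ twice and output both results. The
log-likelihood ratios add, which gives (a). Pooling the votes gives $2L$ votes
with mean $\eps z$.

For the left child, draw a uniform sign $u$, send $u$ and $uz$ through $W$, and
output both results. If $z$ is uniform, then $u$ and $uz$ are independent and
remain so given the output. Hence the posterior mean of $z$ is the product of
their posterior means. A sign with log-likelihood ratio $g$ has mean
$\tanh(g/2)$, so this is rule (\ref{left}). That rule is odd in each argument,
which gives (a). Finally, multiply the $q$th vote for $u$ by the $q$th vote for
$uz$, for $q=1,\dots,L$. This gives $L$ independent votes with mean $\eps^2z$.
\end{proof}

\begin{lemma}[one code]\label{node}
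Let $A$ be a linear code on $l$ positions of a node, with $M$ words and
distance at least $w>0$. Put $D=2L\eps^2w^2/l$. Then for any $0<\delta<1$,
\[
P\{A\text{ fails}\}\le 2e^{-\delta^2D}+2Me^{-(1-\delta)^2D}.
\]
\end{lemma}

\begin{proof}
Send a uniformly chosen word $\bb z\in A$ through $l$ independent copies of
$W$. By Lemma~\ref{votes}(a), some other word $\bb{az}$ is at least as likely
as $\bb z$ with probability $P\{A\text{ fails}\}$. So ML decoding with uniform
tie breaking errs with at least half of this probability. No decoder errs less
often than the ML decoder. It therefore suffices to exhibit a decoder with
error probability at most $e^{-\delta^2D}+Me^{-(1-\delta)^2D}$.

Let $x_{i1},\dots,x_{iL}$ be the votes in position $i$. Choose a word
$\bb a\in A$ that maximizes
\[
S(\bb a)=\sum_{i,q}a_ix_{iq}.
\]
Given $\bb z$, this is a sum of $lL$ independent signs with total mean
$L\eps\ip{\bb a}{\bb z}$. Thus the mean of $S(\bb z)$ exceeds all other means
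by at least $\Delta=2L\eps w$. An error or a tie requires that $S(\bb z)$ fall
at least $\delta\Delta$ below its mean, or that some other $S(\bb a)$ rise at
least $(1-\delta)\Delta$ above its mean. Now apply (\ref{hoef}) and note that
$\Delta^2/(2lL)=D$.
\end{proof}

In particular, take $A=\{\pm\bb1\}$ on a nonempty set $I$, with $w=l=|I|$ and
$\delta=1/2$. Then
\begin{equation}\label{rep}
P\Big\{\sum_{i\in I}g_i\le0\Big\}\le 6e^{-|I|L\eps^2/2}.
\end{equation}

\subsection{Error patterns of a given weight}

Passing from $P$ to $P_t$ can cost a factor of order $\sqrt n$, which is too
much for our bounds. The cost is bounded if the event ignores a fixed fraction
of the symbols.

\begin{lemma}[fixed weight]\label{weight}
Let $p=t/n$ and let $K$ divide $n$. Suppose that there are $n/K$ error symbols
on which an event $F$ does not depend. Then $P_t(F)\le C\sqrt K\,P(F)$, where
$C$ is an absolute constant.
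\end{lemma}

\begin{proof}
The distribution $P_t$ is $P$ conditioned on weight $t$. This weight has
probability $b(n)$, since $t=np$ is the binomial mode. Given any values of all
symbols except the $n/K$ ignored ones, it has probability at most $b(n/K)$.
Hence $P_t(F)\le P(F)\,b(n/K)/b(n)$, and (\ref{stir}) gives the claim with
$C=C_2/C_1$.
\end{proof}

\section{Summary of results}

\subsection{The main theorem}

We can now prove Theorem~4 of \cite{dum99}.

\begin{theorem}\label{main}
Let $m\to\infty$, let $c>\ln2$ be a constant, and let
\begin{equation}\label{range}
1\le t\le
\begin{cases}
n\big(1-(cm/d)^{1/2^r}\big)/2, & \text{if $r\ge1$ is fixed},\\[2pt]
d\big(\ln d-\ln(2m)\big)/2, & \text{if } k/n\to R\in(0,1).
\end{cases}
\end{equation}
Then the decoder $\Psi$ for $\RM mr$ with $p=t/n$ corrects all but a fraction
$e^{-\Omega(m)}$ of the error patterns of weight $t$, uniformly in $t$. Its
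complexity is $O(n\log n)$.
\end{theorem}

\begin{proof}
The complexity was found above. By Lemma~\ref{ends}, it remains to add up the
$P_t$-probabilities of failure of the end nodes. In each of the two cases we
will have, for a constant $\gamma>0$ and all large $m$,
\begin{equation}\label{cond}
dh^{2^r}\ge\gamma m,\qquad d\ge4\gamma m .
\end{equation}

\emph{A bound for every end node.} Assume (\ref{cond}). Inequality (\ref{fail})
says that the sum of the $g_i$ over the positions with $a_i=-1$ is not
positive.

A biorthogonal node is reached by $r-1$ left steps. So $NL=2d$,
$\eps^2=h^{2^r}$, and
\begin{equation}\label{energy}
(N/2)L\eps^2\ge\gamma m .
\end{equation}
If it fails, then $\sum_{i\in I}g_i\le0$ for one of the $2N-2$ sets
$I=\{i:a_i=-1\}$ of size $N/2$. This also covers $\bb a=-\bb1$, since the full
set is a disjoint union of two such sets.

A parity node is reached by $m-r-1$ right steps and at most $r-2$ left steps.
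So
\[
L\eps^2\ge (d/2)h^{2^{r-1}}\ge\sqrt{\gamma md}/2\ge\gamma m .
\]
If it fails, then $g_i\le0$ for one of its $N$ positions.

In both cases, failure is covered by at most $2N$ events of the form
(\ref{rep}) with $|I|L\eps^2\ge\gamma m$. Each of them ignores at least half of
the error symbols. Lemma~\ref{weight} with $K=2$ gives
\begin{equation}\label{crude}
P_t\{\text{a given end node of length $N$ fails}\}=O(Ne^{-\gamma m/2}).
\end{equation}

\emph{Fixed rate.} Here $r/m\to1/2$ by the law of large numbers. Put
$x=\ln(d/(2m))\le m$. Then (\ref{range}) gives $h\ge1-x2^{-r}$. Since
$\ln(1-\theta)\ge-\theta-\theta^2$ for $0\le\theta\le1/2$,
\[
dh^{2^r}\ge d\exp(-x-x^22^{-r})=(2-o(1))m .
\]
So (\ref{cond}) holds with $\gamma=3/2$. The sum of (\ref{crude}) over all end
nodes is $O(2^me^{-3m/4})$. This is $e^{-\Omega(m)}$, because $3/4>\ln2$.

\medskip
\emph{Fixed order.} Now (\ref{range}) gives (\ref{cond}) with $\gamma=c$. An
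end node is determined by the places of the at most $r-1$ left steps on its
path. Thus there are at most $(m+1)^{r-1}$ end nodes, and a uniform bound
$e^{-\Omega(m)}$ for each of them suffices. Since $c>\ln 2$, we can fix a power
of two $K>2^{r+1}$ and $\delta\in(0,1)$ such that
\[
(1-\delta)^2c_1>\ln2,\qquad\text{where } c_1=c(1-2/K)^2 .
\]
The end nodes with $N<K$, which include all parity nodes, are settled by
(\ref{crude}).

Take a biorthogonal node with $N\ge K$. Split its positions into $K$ equal
parts, and form $K$ punctured codes by deleting one part at a time. Each of
them has length $l\le N$, distance at least $w=N/2-N/K>0$, and $2N\le2n$ words.
For any word $\bb a$, the $K$ punctured sums $\sum(a_i-1)g_i$ add up to $K-1$
times the full sum. So if the node fails, then one of the punctured codes
fails. For these codes, (\ref{energy}) gives
\[
D\ge 2L\eps^2w^2/N=(N/2)L\eps^2(1-2/K)^2\ge c_1m .
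\]
Failure of a punctured code ignores $n/K$ error symbols. By Lemmas~\ref{node}
and~\ref{weight}, the node fails with $P_t$-probability at most
\[
CK^{3/2}\Big(2e^{-\delta^2c_1m}+4\cdot2^me^{-(1-\delta)^2c_1m}\Big)
=e^{-\Omega(m)}.\qedhere
\]
\end{proof}

\subsection{Decoding without knowing the weight}

The proof of the theorem is complete. We add that its conclusion does not
depend on telling the decoder the value of $t$. Let $\Phi$ be the decoder on
the same tree that starts from $\bb g=\bb y$ and replaces (\ref{left}) and
(\ref{right}) by the simplified rules of \cite{dum04},
\[
\bb g^v=\bb g'\bb g'',\qquad \bb g^u=(\bb g'+\hat{\bb v}\bb g'')/2 .
\]
This decoder has no parameter.

\begin{corollary}\label{blind}
In either case of Theorem~\ref{main}, let $T$ be the largest weight allowed by
(\ref{range}).
\begin{itemize}
\item[(a)] The decoder $\Psi$ with $p=T/n$ corrects all but a vanishing
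fraction of the set of all patterns of weight at most $T$.
\item[(b)] For every $1\le t\le T$, the decoder $\Phi$ corrects all but a
fraction $e^{-\Omega(m)}$ of the patterns of weight $t$. So does $\Psi$ with
any $p<1/2$ that is close enough to $1/2$, in terms of $m$ and $r$ only.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Put $\sigma^2=np(1-p)$. For fixed $r$ we have $\sigma\sim\sqrt n/2$ and
$h\ge\sqrt{cm/n}$. For fixed rate we have $\sigma\to\infty$ and $h\to1$. So
$h\sigma\to\infty$ in both cases. For $1\le t\le T$,
\[
\binom n{t-1}\Big/\binom nt\le\frac p{1-p}\le e^{-2h}.
\]
Hence the weights below $T-\sigma$ make up a fraction at most $e^{-2h\sigma}$
of the set. By the local de Moivre-Laplace theorem, each weight
$t\in[T-\sigma,T]$ has $P$-probability at least a constant times $b(n)$. For
these $t$, Lemma~\ref{weight} holds with $p=T/n$ and a larger constant, and the
proof of Theorem~\ref{main} applies unchanged.

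(b) Write $\bb f$ for the vectors of $\Phi$ that correspond to $\bb g$.
Lemma~\ref{ends} holds as before, so only Lemma~\ref{node} needs a new proof.
We use Hoeffding's averaging device for $U$-statistics \cite{hoe}; compare the
Chernoff bounds in \cite{bur}. We claim that $f_i$ is an average of finitely
many functions of its group of error symbols, each of which is, under $P$, the
arithmetic mean of $L$ i.i.d.\ signs with mean $\eps$. This is clear at the
root and is preserved by a right step. A left step preserves it because
\[
\Big(\frac1L\sum_qx'_q\Big)\Big(\frac1L\sum_qx''_q\Big)
=\frac1L\sum_{s=1}^{L}\Big(\frac1L\sum_qx'_qx''_{q+s}\Big),
\]
with indices taken modulo $L$. Every random sign $x$ satisfies
$Ee^{\lambda(x-Ex)}\le e^{\lambda^2/2}$ for all real $\lambda$ \cite{hoe}. By
convexity, $Ee^{\lambda L(f_i-\eps)}\le e^{\lambda^2L/2}$. So the sums
$S(\bb a)=L\sum_{i\in I}a_if_i$ obey (\ref{hoef}) with $q=lL$. The last
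paragraph of the proof of Lemma~\ref{node}, with $\bb z=\bb1$, now bounds the
probability of failure directly.

Finally, fix $m$ and $r$ and let $p\to1/2$. For small arguments, (\ref{left})
gives $g_i^v=g_i'g_i''(1/2+o(1))$. By induction, each node has
$\bb g=\kappa(\bb f+o(1))$, where $\kappa>0$ depends only on the node and on
$p$, and tends to $0$. There are finitely many error patterns. So for $p$ near
$1/2$, an end node that does not fail for $\Phi$ does not fail for $\Psi$.
\end{proof}

\section{Comparison}

Table 1 sets the proof of Theorem~\ref{main} beside the fixed-order proof in
\cite{dum04}. The saving comes from Lemma~\ref{votes}. The distribution of
$g_i$ depends on the order of the left and right steps, whereas the votes
depend only on how many steps of each kind were made. Every biorthogonal node
has exactly $2d$ votes with the same $\eps=h^{2^{r-1}}$. Thus there is no
weakest path to look for.

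\begin{center}
Table 1. Two analyses of recursive decoding.\nopagebreak

\medskip
\begin{tabular}{|l|l|l|}\hline
 & Proof in \cite{dum04} & Theorem~\ref{main}\\\hline
Recalculation & simplified & exact, with $p=t/n$\\\hline
Fixed order & $c>\ln4$ & $c>\ln2$\\\hline
Fixed rate & not covered & $d(\ln d-\ln(2m))/2$\\\hline
Error patterns & weighted by the BSC & counted for each weight\\\hline
Along a path & variances, weakest paths & number and mean of votes\\\hline
Tail bounds & Gaussian and Chebyshev & Hoeffding\\\hline
\end{tabular}
\end{center}

One could instead start from the path ordering of \cite{bar,sch,dum17} and
apply the Bhattacharyya union bound at the end nodes. That route needs the
ordering theorem, and for fixed order the union bound again requires $c>\ln4$.
Lemma~\ref{node} needs no ordering and reaches $\ln2$. Lemma~\ref{weight} and
the puncturing serve only to count the patterns of one exact weight. Both can
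be omitted if one only wants the error probability on BSC$(p)$ to vanish.

\section{Concluding remarks}

We have treated the hard-decision Theorem~4 of \cite{dum99}. The bit error
estimate and the Gaussian channel results of that paper are not addressed, and
no converse is claimed.

The proof also shows why it pays to stop at the biorthogonal codes, as pointed
out in \cite{dum99}. Stopping at the repetition codes would add one more left
step and square $\eps$. The same argument would then require $dh^{2^{r+1}}$ to
be large, in place of $dh^{2^r}$. At a fixed rate, this leads back to the
weight $(d\ln d)/4$ of majority decoding.

\begin{thebibliography}{99}

\bibitem{ari} E. Ar\i kan, ``Channel polarization: a method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels,''
\emph{IEEE Trans. Inform. Theory}, vol. 55, pp. 3051--3073, 2009.

\bibitem{bar} M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, ``Algebraic
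properties of polar codes from a new polynomial formalism,'' arXiv:1601.06215,
2016.

\bibitem{bur} M. Burnashev and I. Dumer, ``Error exponents for recursive
decoding of Reed-Muller codes on a binary-symmetric channel,'' \emph{IEEE
Trans. Inform. Theory}, vol. 52, pp. 4880--4891, 2006.

\bibitem{dum99} I. Dumer, ``Recursive decoding of Reed-Muller codes,''
\emph{Proc. 37th Allerton Conf.}, pp. 61--69, 1999; arXiv:1703.05303.

\bibitem{dum04} I. Dumer, ``Recursive decoding and its performance for low-rate
Reed-Muller codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 50, pp. 811--823,
2004; arXiv:1703.05306.

\bibitem{dum06} I. Dumer, ``Soft-decision decoding of Reed-Muller codes: a
simplified algorithm,'' \emph{IEEE Trans. Inform. Theory}, vol. 52,
pp. 954--963, 2006.

\bibitem{dum17} I. Dumer, ``Polar codes with a stepped boundary,''
arXiv:1702.04886, 2017.

\bibitem{ds06} I. Dumer and K. Shabunov, ``Recursive error correction for
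general Reed-Muller codes,'' \emph{Discrete Appl. Math.}, vol. 154,
pp. 253--269, 2006.

\bibitem{fat} D. Fathollahi, V. A. Rameshwar, and V. Lalitha, ``On the error
probability of RPA decoding of Reed-Muller codes over BMS channels,''
arXiv:2601.09581, 2026.

\bibitem{gal} R. G. Gallager, \emph{Information Theory and Reliable
Communication}, Wiley, 1968.

\bibitem{hoe} W. Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{kri} R. E. Krichevskiy, ``On the number of Reed-Muller code
correctable errors,'' \emph{Dokl. Soviet Acad. Sciences}, vol. 191,
pp. 541--547, 1970.

\bibitem{mac} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of
Error-Correcting Codes}, North-Holland, 1977.

\bibitem{ree} I. S. Reed, ``A class of multiple-error-correcting codes and the
decoding scheme,'' \emph{Trans. IRE Prof. Group Inform. Theory}, vol. 4,
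pp. 38--49, 1954.

\bibitem{sch} C. Sch\"urch, ``A partial order for the synthesized channels of a
polar code,'' \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2016.

\end{thebibliography}
\end{document}
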